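\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter

\title{ERA on Random Text:\\A Short Analysis and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{ERA on Random Text}
\institute{}
\maketitle

\begin{abstract}
Jekovec and Brodnik stated time and I/O bounds for the two phases of the suffix tree construction algorithm ERA. Their setting is a uniformly random text of length $N$ over $\sigma$ letters, in the PEM model with cache size $M<N$ and block size $B\ge2\lg N$. We analyse both phases from one count of pairs of equal substrings. For the vertical phase, with suitably chosen data structures, we obtain expected time $O(N\lceil\log_\sigma\frac{NB}{M}\rceil)$, which sharpens their bound, and we obtain their I/O bound for $M\ge\sqrt{NB\lg N}$. For smaller $M$ we prove their I/O bound with one apparently misprinted term corrected. For the horizontal phase on $p\le NB/M$ processors, leaving out the scans that locate the prefixes as their formulas do, we obtain expected $O(NB/p)$ time and $O(N/p)$ I/Os. This gives their two horizontal bounds when $B=O(\log_\sigma\frac MB)$. We show that, under their cost accounting, these two bounds are false in general.
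\end{abstract}

\section{Introduction}

Suffix trees \cite{Weiner} and suffix arrays \cite{Manber} index a text so that a pattern can be found without reading the text again. In theory, building them is as hard as sorting \cite{Farach}. In practice, texts larger than the main memory are often handled by methods with a poor worst case. One of them is ERA, by Mansour et al.\ \cite{Mansour}. It first cuts the tree into small subtrees (the vertical partitioning) and then builds the subtrees in parallel (the horizontal partitioning).

Jekovec and Brodnik \cite{JB} studied ERA on a uniformly random text of length $N$ over $\sigma$ letters, with $p$ processors, cache size $M$ and block size $B$, where $2\lg N\le B\le M<N$. Write
\[
F=M/B \qquad\text{and}\qquad K=N/F=NB/M .
\]
Their main result consists of four bounds:
\begin{align}
&\text{vertical time:} && O\left(N\log_\sigma K+\sigma K+K^2\right), \label{jb1}\\
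&\text{vertical I/Os:} && O\left(\tfrac NB\log_\sigma K\right)\quad\text{if } M\ge\sqrt{NB\lg N}, \label{jb2}\\
&\text{horizontal time:} && O\left(\tfrac Np+\tfrac N{Bp}\log_\sigma^2F\right), \label{jb3}\\
&\text{horizontal I/Os:} && O\left(\tfrac N{Bp}\log_\sigma F\right). \label{jb4}
\end{align}
Here $\log_\sigma K$ must be rounded up, since the text is read at least once. Their derivation replaces substring frequencies by their means. It also appeals to Szpankowski's analysis of random suffix trees \cite{Szpankowski}, to an estimate of cache miss probabilities, and to bounds for external sorting and string sorting.

This paper does three things. First, we prove (\ref{jb1}) and (\ref{jb2}) for every alphabet size without those ingredients. The idea is that a frequent word produces many pairs of equal substrings, and a random text has few such pairs. We choose the data structures for counting and grouping ourselves. They leave the output of ERA unchanged and remove the terms $\sigma K+K^2$ from (\ref{jb1}). Second, the same count gives $O(NB/p)$ time and $O(N/p)$ I/Os for the horizontal phase, for $p\le K$ and with the locating scans left out as in \cite{JB}. This proves (\ref{jb3}) and (\ref{jb4}) in the narrow range $B=O(\log_\sigma F)$. Third, we show that this restriction is necessary under the accounting of \cite{JB}, for a fixed alphabet and large enough $M/B$ and $N/M$.

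Thus we do not prove (\ref{jb3}) and (\ref{jb4}) for all parameters: in that form they are false. We depart from the printed statement in one more place. For $M<\sqrt{NB\lg N}$, Equation~2 of \cite{JB} adds the terms $\frac NM\log_F\frac NM$ and $NB^2\lg N/M^2$. The second appears to be a misprint, since it is derived from $NB/M$ passes of $N\lg N/M$ I/Os each, whose product is $N^2B\lg N/M^2$. We prove the bound with this product, and do not claim the printed term.

The tools are not new. The probability that two positions carry the same word underlies the work on suffix tree height by Apostolico and Szpankowski \cite{Apostolico} and by Devroye et al.\ \cite{Devroye}. Closest to our argument are Rajasekaran and Nicolae \cite[Lemmas 1 and 2]{RN}, who use this probability to sort random suffixes by their first $O(\lg N)$ bits and discard the rare remaining texts as we do. We apply it also at the frequency threshold of ERA. Splitting a counting task into files by hashing comes from databases \cite{Kitsuregawa} and was used for substrings by Rizk et al.\ \cite{Rizk}.

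Section~\ref{sec:background} fixes the model and describes ERA. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Suffix tree}

The text $S[1..N]$ consists of $N-1$ letters from an alphabet of size $\sigma\ge2$, followed by a unique delimiter $\$$. Its suffix tree is the compacted trie of its suffixes. The \emph{frequency} $f(w)$ of a word $w$ is the number of suffixes that begin with $w$. The subtree of these suffixes has $O(f(w))$ nodes. It can be built in $O(f(w))$ time from their sorted order and the longest common prefixes of neighbours, by adding the leaves from left to right with the rightmost path kept on a stack.

\subsection{PEM model}

In the parallel external memory model \cite{Arge}, each of $p$ processors has a private cache. One I/O lets every processor move a block between its cache and a shared external memory. We measure $M$ and $B$ in cells holding one character each, and take $F$ to be an integer. As in \cite{JB}, constant factors in the cache size are ignored, and copying one character into a buffer takes one step. A machine word can hold a character or a text position and occupies $O(\lg N)$ cells. Operations on machine words take constant time. Dictionaries are hash tables, so an operation on a key of $O(1)$ machine words takes constant expected time.

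\subsection{ERA}

We describe the version analysed in \cite{JB}. Call a word \emph{heavy} if its frequency exceeds $F$. In particular, the empty word is heavy. The vertical partitioning is sequential and has two steps.

\begin{description}
\item[V1.] In round $\ell=0,1,\dots$, scan $S$ and count the one-character extensions of the heavy words of length $\ell$, including extensions by $\$$. Put those of frequency between $1$ and $F$ into a set $P$, and keep the heavy ones for the next round. Stop when none is heavy.
\item[V2.] Go through $P$ by decreasing frequency, moving each word into the current group if the total frequency of the group stays at most $F$. Repeat with a new group until no word is left. The groups are called \emph{virtual trees}.
\end{description}

In the horizontal partitioning the virtual trees are dealt out evenly to the processors. Each virtual tree is processed as one unit.

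\begin{description}
\item[H1.] Scan $S$ to locate the suffixes that begin with a word of the virtual tree. Suffixes that begin with the same word of $P$ are initially \emph{tied}.
\item[H2.] While some suffixes are tied, say $n$ of them, choose $r$ with $B\le r\le M/n$. Copy the next $r$ characters of each tied suffix into a buffer, stopping at the end of $S$. Sort each class of tied suffixes by these \emph{chunks}, and record where neighbours first differ. Suffixes of a class with equal chunks stay tied.
\item[H3.] Build the subtrees and write them out.
\end{description}

The derivation of (\ref{jb3}) and (\ref{jb4}) in \cite{JB} does not charge for H1. We follow it in this, and return to H1 in Section~\ref{sec:conclusion}.

\section{Theoretical Analysis}\label{sec:analysis}

We work under two assumptions.

\begin{assumption}\label{as:random}
The letters $S[1],\dots,S[N-1]$ are independent and uniform.
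\end{assumption}

\begin{assumption}\label{as:sizes}
$2\lg N\le B\le M<N$ and $p\le K$.
\end{assumption}

Only $p\le K$ is not stated in \cite{JB}. Up to a constant factor it is implicit there, since a $p$-fold speedup is claimed on $O(K)$ virtual trees.

\subsection{Frequent Words}

\begin{lemma}\label{lem:pairs}
Two distinct positions begin with the same word of length $\ell$ with probability at most $\sigma^{-\ell}$. Hence, for an integer $t\ge1$, the expected number of words of length $\ell$ with frequency above $t$ is at most $(N/t)^2\sigma^{-\ell}$.
\end{lemma}

\begin{proof}
Let $i<j$ be the positions. A match cannot include $\$$, so we may assume $j+\ell\le N$. Reveal the text from left to right. For $0\le a<\ell$, the letter $S[i+a]$ is known when $S[j+a]$ is revealed, even if the two substrings overlap. Each of the $\ell$ required equalities therefore has conditional probability $1/\sigma$. So the expected number of matching ordered pairs is at most $N^2\sigma^{-\ell}$. A word of frequency $f>t$ accounts for $f(f-1)\ge t^2$ of these pairs. \qed
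\end{proof}

We use the lemma twice, first with $t=F$. Let $h_\ell$ be the number of heavy words of length $\ell$, and let $\kappa=\log_\sigma K$. Always $h_\ell\le K$, since the frequencies of words of one length sum to at most $N$. Also $h_\ell\le\sigma^\ell$, since no heavy word contains $\$$. Thus
\begin{equation}\label{eq:profile}
\E h_\ell\le\min\left(\sigma^\ell,\;K^2\sigma^{-\ell}\right)=K\sigma^{-|\ell-\kappa|}.
\end{equation}
Let $D$ be the number of rounds of V1, that is, the number of $\ell$ with $h_\ell>0$. Put $m=M/\lg N$. Call round $\ell$ \emph{large} if $\sigma h_\ell>m$, and let $R$ be the number of large rounds. At most two integers $\ell$ satisfy $|\ell-\kappa|<1$. Markov's inequality and (\ref{eq:profile}) give
\begin{align}
\E D&\le\lceil2\kappa\rceil+\sum_{\ell\ge2\kappa}\sigma^{2\kappa-\ell}\le2\kappa+3, \label{eq:D}\\
\E R&\le2+\frac Km\sum_{|\ell-\kappa|\ge1}\sigma^{1-|\ell-\kappa|}\le2+\frac{4K}m. \label{eq:R}
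\end{align}

Next take $t=1$ and $L=\lceil8\log_\sigma N\rceil\le4B$. Call the text \emph{regular} if no word of length $L$ occurs twice. By Lemma~\ref{lem:pairs}, this fails with probability at most $N^{-6}$. On any text there are $O(N^2)$ rounds and H2 iterations in total. In the implementation below, each makes $O(N)$ passes over $O(N)$ words of length at most $N$. Even at one I/O per step this costs $O(N^5)$, so irregular texts add only $O(1)$ to each expectation.

It therefore suffices to bound the cost on regular texts in terms of $D$ and $R$, and then to apply (\ref{eq:D}) and (\ref{eq:R}). On a regular text, every word counted in V1 has length at most $L$ and packs into $O(1)$ machine words. A dictionary of $O(m)$ such words fits in the cache.

\subsection{Vertical Partitioning}\label{sec:vertical}

Every suffix has exactly one prefix in $P$, namely its shortest prefix that is not heavy. So the frequencies in $P$ sum to $N$, and $P$ consists of at most $N$ words of length at most $D$. Any two virtual trees have total frequency above $F$, because the first word of the later one did not fit into the earlier one. As usual for first fit, all but one are then more than half full. Their number lies between $K$ and $2K+1$.

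In round $\ell$ of V1 we slide a window of length $\ell+1$ over $S$. If its first $\ell$ characters are in the dictionary of heavy words, we increment the counter of the word in the window, creating the counter on first use. We keep $P$ as $F$ lists, one for each frequency. To form a virtual tree we visit the lists from $F$ down to $1$ and take words from each for as long as they fit. This is exactly the rule V2.

\paragraph{Time complexity.}
A round takes $O(N)$ time. Forming all virtual trees takes $(2K+1)F=O(N)$ list visits and moves $O(ND)$ characters. The total is $O(ND)$, so by (\ref{eq:D}) the expected time is
\begin{equation}\label{eq:vtime}
O\left(N\lceil\log_\sigma K\rceil\right).
\end{equation}

\paragraph{I/O complexity.}
The cache holds one block for each of the $F$ lists. Each list is written once and read once, and the virtual trees are output sequentially. This costs $O(F+ND/B)=O(ND/B)$ I/Os. A round that is not large has $O(m)$ dictionary entries, so it runs in the cache with $O(N/B)$ I/Os. It remains to pay for the large rounds. Note that $M\ge\sqrt{NB\lg N}$ is equivalent to $K\le m$.

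If $K>m$, we charge $O(1)$ I/Os to every step of a large round. By (\ref{eq:R}) the expected total is $O(NK/m)=O(N^2B\lg N/M^2)$.

If $K\le m$, the heavy words of each round fit in the cache. For a fixed alphabet so do all the counters, and we are done. To make the constant independent of $\sigma$, we postpone the counting in a large round. The scan appends each word to be counted to one of $F$ files. The file is chosen by a random hash function under which two distinct words collide with probability at most $1/F$ \cite{Carter}. Each file is then processed in passes. A pass counts the first $\lceil m\rceil$ distinct words it meets and writes the others back.

A word shares its file with at most $N/F=K\le m$ other distinct words on average, so it takes part in at most two passes on average. There are at most $F+N/m\le2N/B$ passes, as $m\ge K\ge B$, so partial blocks add $O(N/B)$ I/Os. The round thus takes expected $O(NL)$ time and $O(NL/B)$ I/Os. Finally, a large round exists only if $\sigma K>m\ge N/K$, and then $L=O(\lceil\kappa\rceil)$. Since $\E R\le6$ by (\ref{eq:R}), the time bound (\ref{eq:vtime}) is unaffected.

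Altogether, the expected number of I/Os is
\begin{equation}\label{eq:vio}
\begin{aligned}
M\ge\sqrt{NB\lg N}:&\quad O\left(\frac NB\lceil\log_\sigma K\rceil\right),\\
M<\sqrt{NB\lg N}:&\quad O\left(\frac NB\lceil\log_\sigma K\rceil+\frac{N^2B\lg N}{M^2}\right).
\end{aligned}
\end{equation}

\subsection{Horizontal Partitioning}

Two suffixes that are still tied after four iterations of H2 share at least $4B\ge L$ characters. So on a regular text there are at most four iterations per virtual tree. Each processor receives at most $\lceil(2K+1)/p\rceil=O(K/p)$ virtual trees.

\paragraph{Time complexity.}
An iteration handles at most $F$ chunks with at most $M$ characters in all. Copying them, packing them into machine words and comparing neighbours takes $O(M)$ time. A comparison of two chunks is decided by their first $L$ characters and so takes $O(1)$ time. Hence merge sort takes $O(F\lg N)=O(M)$ time. Step H3 also takes $O(M)$ time. The expected parallel time is
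\begin{equation}\label{eq:htime}
O\left(\frac Kp\,M\right)=O\left(\frac{NB}p\right).
\end{equation}

\paragraph{I/O complexity.}
The chunks of an iteration lie in $O(F+M/B)=O(F)$ blocks. The words of the virtual tree, the working arrays and the finished subtrees occupy $O(F\lg N)=O(M)$ cells. They fit in the cache, and reading or writing them takes $O(F)$ I/Os. The expected number of parallel I/Os is
\begin{equation}\label{eq:hio}
O\left(\frac Kp\,F\right)=O\left(\frac Np\right).
\end{equation}

If $B=O(\log_\sigma F)$, then $NB=O(\frac NB\log_\sigma^2F)$ and $N=O(\frac NB\log_\sigma F)$. We have proved the following.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:random} and~\ref{as:sizes} hold, and let ERA use the data structures of Section~\ref{sec:vertical}. The vertical partitioning has expected time (\ref{eq:vtime}) and expected I/O complexity (\ref{eq:vio}). The horizontal partitioning without H1 has expected time (\ref{eq:htime}) and expected I/O complexity (\ref{eq:hio}). The constants do not depend on $\sigma$. In particular, (\ref{jb1}) and (\ref{jb2}) hold with $\log_\sigma K$ rounded up, and (\ref{jb3}) and (\ref{jb4}) hold whenever $B=O(\log_\sigma F)$.
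\end{theorem}

\section{Lower Bounds for the Horizontal Partitioning}\label{sec:lower}

This section is not needed for Theorem~\ref{thm:upper}. It explains the restriction on $B$. In \cite{JB} the cost of one iteration of H2 is multiplied by $\frac1B\log_\sigma F$, the estimated number of iterations. By Assumption~\ref{as:sizes} this number is at most $\frac12$, whereas the first iteration has to be paid in full. We now bound its cost from below. As in the accounting of \cite{JB}, the chunks of each virtual tree are fetched from external memory: no block of the text is left in the cache when H2 begins.

Assume $\min(F,N/M)\ge70\sigma$. Every word of $P$ extends a heavy word by one character, so summing (\ref{eq:profile}) gives
\begin{equation}\label{eq:P}
\E|P|\le(\sigma+1)\sum_{\ell\ge0}\E h_\ell\le4(\sigma+1)K .
\end{equation}
Let $\pi_i\in P$ be the prefix of the suffix at position $i$, and let $k$ be the least integer with $\sigma^k\ge4B$. Discard position $i$ in any of the following cases.

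\begin{enumerate}
\item The word of length $k$ at $i$ also begins at one of $i+1,\dots,i+B$. By Lemma~\ref{lem:pairs} this discards at most $N/4$ positions in expectation.
\item $|\pi_i|<k$. At most $2\sigma^k\le8\sigma B$ words shorter than $k$ occur in $S$, and a word of $P$ has frequency at most $F$. This discards at most $8\sigma M$ positions.
\item $f(\pi_i)=1$. By (\ref{eq:P}) this discards at most $4(\sigma+1)N/F$ positions in expectation.
\item Fewer than $B$ characters follow this occurrence of $\pi_i$. This discards at most $B+D$ positions, and $B+\E D\le2B+3\le5M$ by (\ref{eq:D}).
\end{enumerate}

The last three cases discard at most $(12\sigma+9)N/(70\sigma)<N/4$ positions in expectation. So the number $X$ of remaining positions satisfies $\E X\ge N/2$.

\paragraph{Time complexity.}
By cases 3 and 4, each remaining suffix is initially tied, and at least $B$ of its characters are copied. The processors together spend at least $B\,\E X\ge NB/2$ expected steps.

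\paragraph{I/O complexity.}
Let $g(\pi)$ count the remaining positions $i$ with $\pi_i=\pi$. By cases 1 and 2 these positions are more than $B$ apart, so their first chunks begin in different blocks. A virtual tree $G$ has $\sum_{\pi\in G}g(\pi)\le F$, and therefore reads at least
\[
\max_{\pi\in G}g(\pi)\ge\frac1F\sum_{\pi\in G}g(\pi)^2
\]
blocks. Sum over all $G$ and apply the Cauchy--Schwarz inequality twice. The expected number of blocks read is at least
\[
\frac1F\,\E\sum_{\pi\in P}g(\pi)^2\ge\frac1F\,\E\frac{X^2}{|P|}\ge\frac{(\E X)^2}{F\,\E|P|}\ge\frac N{16(\sigma+1)} .
\]
Dividing both totals by $p$ gives the next theorem.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:random} and~\ref{as:sizes} hold, let $\min(F,N/M)\ge70\sigma$, and let each run of H2 begin with no text in the cache. Then H2 takes expected parallel time at least $NB/(2p)$ and at least $N/(16(\sigma+1)p)$ expected parallel I/Os. For a fixed alphabet and under these conditions, (\ref{eq:htime}) and (\ref{eq:hio}) are therefore tight, and each of (\ref{jb3}) and (\ref{jb4}) holds if and only if $B=O(\log_\sigma F)$.
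\end{theorem}

For example, take $\sigma=2$, $p=1$, $B=N^{1/4}$ and $M=N^{3/4}$. Bounds (\ref{jb3}) and (\ref{jb4}) predict $O(N)$ time and $O(N^{3/4}\lg N)$ I/Os. The true expected costs are $\Theta(N^{5/4})$ and $\Theta(N)$.

\section{Discussion and Conclusion}\label{sec:conclusion}

The randomness of the text enters the analysis only through Lemma~\ref{lem:pairs}. At threshold $M/B$ the lemma bounds the rounds of the vertical partitioning, and at threshold $1$ it bounds the iterations of the horizontal partitioning. We close with two remarks on the scope of the results.

First, for a fixed alphabet the time bound (\ref{jb1}) also holds with the single sorted list used in the pseudocode of \cite{JB}. By (\ref{eq:P}), generating all extensions of the heavy words takes expected time $O(K)$. Comparison sorting of $P$ takes expected time $O(K\lg N)=O(K\lg K+K\lg F)=O(K^2+N)$. Traversing $P$ once per virtual tree takes expected time $O(K^2)$. For a growing alphabet the last estimate becomes $O(\sigma K^2)$, which is why we keep one list per frequency.

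Second, Theorem~\ref{thm:lower} concerns H2 as specified. It says nothing about variants that avoid copying whole chunks or that collect them during H1. Such variants cannot rescue (\ref{jb3}) and (\ref{jb4}) once H1 is charged, however. There are at least $K$ virtual trees and each scans the text. On every text, and for large enough $N/M$, these scans alone take $\Omega(KN/p)$ time at one step per character and $\Omega(N^2/(Mp))$ parallel I/Os. A version of ERA that approaches the sorting bound for $N\gg M$ must therefore locate the suffixes of many virtual trees in one scan.

\end{document}
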